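# THE EXPERIMENTAL TESTABILITY OF THEORIES MAKING NON-HYPERARITHMETICAL PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Picture a laboratory in which the work is divided. An experimenter decides what to do next, Nature responds, and a computer that watches them both issues a running verdict on some theory. The computer need not trust the experimenter, who may be arbitrarily clever. We ask only that no course of experiments turn the computer against the theory when it is true, and that some course of experiments do so when it is false. Suppose the theory is complete, so that it predicts the outcome of every possible sequence of experiments. How uncomputable can its predictions be?

Kelly and Schulte (1995) answered this question for passive observation. A computably testable complete theory can have non-arithmetical predictions. But its predictions are always hyperarithmetical, whatever arithmetical criterion of success is adopted. They list experimentation among the variations that remain to be studied. One might expect it to add nothing, since a table of all experiments and their outcomes is just another data stream. However, acts cannot be undone, so the computer sees only one branch of that table.

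This paper determines the exact bounds for experimental inquiry. With infinitely many possible acts and outcomes, the hyperarithmetical bound fails for every limiting criterion, and verification and refutation come apart. The theories verifiable or decidable in the limit compute exactly the sets of numbers in $L_\pi$, where $\pi$ is the least $\Pi^1_1$-reflecting ordinal. The theories refutable in the limit compute exactly those in $L_\sigma$, where $\sigma>\pi$ is the least $\Sigma^1_1$-reflecting ordinal. We also settle the cases in which acts or outcomes are finite in number, and all higher arithmetical criteria.

Mathematically, the subject is games with a *unique* winning strategy. Much is known about arbitrary winning strategies. Blass (1972) treated open games. Solovay showed that a player who can force a $\Sigma^0_2$ condition has a strategy in $L_\sigma$, and no smaller ordinal will do (see Tanaka 1991; Aguilera 2019a). Welch (2015) located the strategies for $\Sigma^0_3$ games. Our main result says that uniqueness lowers Solovay's ordinal from $\sigma$ to exactly $\pi$, while for $\Pi^0_2$ conditions unique strategies reach exactly $\sigma$. The closest work on uniqueness known to us is that of Kihara, Marcone and Pauly (2018), who single out strategies in open games by certificates of optimality, and that of Skrzypczak (2018), who uses canonical strategies in parity games to build unambiguous tree automata. Other debts are recorded in the notes.

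## 2. THEORIES ABOUT EXPERIMENTS

Let $A$ be the set of possible ***acts*** and $O$ the set of possible ***outcomes***. Each is either $\omega$ or a finite initial segment of $\omega$ with at least two members. A ***world*** is a function $w$ from nonempty finite sequences of acts to outcomes.[1] A ***complete theory*** is a singleton $\{w\}$, and its ***predictions*** are the values of $w$.

A ***record*** is a finite or infinite sequence of pairs $(a_i,o_i)\in A\times O$. It is a ***record of $w$*** if $o_i=w(a_0,\dots,a_i)$ for each $i$. We write $p*q$ for concatenation. Finite objects are identified with code numbers, functions with their graphs, and sets of numbers with their characteristic sequences. All such sets are called ***reals***.

## 3. TEST METHODS AND EXPERIMENTERS

A ***method*** is a total computable function $\alpha$ from finite records to $\{0,1,?\}$. A criterion of success says which infinite records count as accepted and which as rejected.

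| Criterion | Accepted | Rejected |
|---|---|---|
| verification with certainty | the first conjecture other than ? is 1 | all others |
| refutation with certainty | all others | the first conjecture other than ? is 0 |
| verification in the limit | $\alpha$ stabilizes to 1 | all others |
| refutation in the limit | all others | $\alpha$ stabilizes to 0 |
| decision in the limit | $\alpha$ stabilizes to 1 | $\alpha$ stabilizes to 0 |

For each criterion, define:

> $\alpha$ ***tests*** $\{w\}$ $\Leftrightarrow$ every infinite record of $w$ is accepted, and every world other than $w$ has a rejected record.

If only one act were available, these would be Kelly and Schulte's definitions. As in their paper, a method decides a theory in the limit just when it both verifies and refutes it in the limit. Such a method need not converge on every record of a false world.

By the Gold–Putnam characterization (Kelly and Schulte 1995, Proposition 6.2), the possible sets of accepted records are the $\Pi^0_1$ sets for refutation with certainty, the $\Sigma^0_2$ sets for verification in the limit, and the $\Pi^0_2$ sets for refutation in the limit. Accordingly, for $k\ge3$, a ***$\Sigma^0_k$ test*** or ***$\Pi^0_k$ test*** accepts a set of records of that complexity and rejects the rest. All definability classes are lightface.

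A ***policy*** is a function from finite records to acts. Given a test of $\{w\}$, define:

> A policy is ***exposing*** $\Leftrightarrow$ an infinite record is rejected whenever it contains an outcome contrary to $w$ and all acts after the first such outcome follow the policy.

Once any prediction has failed, an exposing policy convinces the computer, whatever Nature does afterwards. The existence of such a policy implies the second clause in the definition of testing. Given $v\neq w$, perform a shortest sequence of acts on which they differ, and then follow the policy.

## 4. SCALES OF UNCOMPUTABILITY

We use three groups of known results. The first is classical hyperarithmetical theory (Sacks 1990; Moschovakis 2009).

**FACT 4.1.** Let $X$ be a real.

(a) The sole member of a $\Sigma^1_1(X)$ singleton is $\Delta^1_1(X)$.

(b) Each $\Delta^1_1(X)$ real is recursive in the hierarchy of Turing jumps of $X$ along some $X$-recursive well-ordering. That hierarchy is the unique solution of a condition arithmetical in $X$.

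(c) The $\Pi^1_1$ relations are closed under the quantifier $\exists Y\in\Delta^1_1(X)$.

(d) The least fixed point of a monotone arithmetical operator is $\Pi^1_1$.

(e) If $X$ codes a well-ordering of type $\gamma$, then each real in the constructible level $L_\gamma$ is $\Delta^1_1(X)$.

An ordinal $\gamma>0$ is ***$\Pi^1_1$-reflecting*** if each $\Pi^1_1$ sentence with parameters that holds in $L_\gamma$ also holds in some $L_\beta$, with $\beta<\gamma$, that contains the parameters. Let $\pi$ be the least such ordinal. Define $\sigma$ likewise for $\Sigma^1_1$ sentences. The ***stages*** of an operator $\Phi$ on reals, monotone or not, are the sets $R_\gamma=\bigcup_{\beta<\gamma}\Phi(R_\beta)$.

**FACT 4.2** (Richter and Aczel 1974; Aanderaa 1974; see also Aguilera 2019b).

(a) Both $\pi$ and $\sigma$ are admissible limits of admissibles, and $\pi<\sigma$.

(b) If the relation $p\in\Phi(R)$ is $\Pi^1_1$, then $\Phi(R_\pi)\subseteq R_\pi$, and $R_\gamma\in L_\pi$ for each $\gamma<\pi$.

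A set of infinite records defines a game between the experimenter, whose strategies are policies, and Nature, whose strategies are worlds. Arithmetical games are determined. Let $G_k$ be the class of relations of the form "Nature can force the record into $P_x$", where $P_x$ is $\Sigma^0_k$ uniformly in $x$. Using the experimenter in place of Nature gives the same class. Let $D_k$ consist of the reals that belong to $G_k$ together with their complements.

**FACT 4.3** (Moschovakis 2009, Sections 4D, 6D, 6E and 7C). Let $k\geq 2$.

(a) $G_k$ is a Spector pointclass. In particular, it contains $\Pi^1_1$ and is closed under conjunction, disjunction and number quantification.

(b) (Third periodicity.) A player who can force a $\Sigma^0_k$ set has a strategy in $D_k$ that does so.

(c) (Selection.) For each $\Pi^1_1$ relation $B(c,t)$ between numbers and functions, there is a $G_k$ relation $E(c,u,j)$ with the following property. If $B(c,t)$ holds for some $t\in D_k$, then $E(c,\cdot,\cdot)$ is the graph of a function $t_c$ satisfying $B(c,t_c)$.

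(d) (Solovay, with results of Grilliot and of Richter and Aczel.) $D_2$ is the set of reals in $L_\sigma$.

## 5. DERIVABILITY GIVEN EXPERIMENTAL TESTABILITY

**THEOREM 5.1.** Fix $A$ and $O$, each with at least two members, and a criterion from the table. Let $\mathcal C$ be the corresponding entry.

1. If $\{w\}$ is testable, then $w\in\mathcal C$.
2. Each real in $\mathcal C$ is recursive in some $w$ such that $\{w\}$ is testable. The test can be chosen to have an exposing policy recursive in $w$.

| | Sense in which $\{w\}$ is testable | $A$ finite, $O$ finite | $A$ finite, $O=\omega$ | $A=\omega$, $O$ finite | $A=O=\omega$ |
|---|---|---|---|---|---|
| a | refutable with certainty | $\Delta^0_1$ | $\Delta^1_1$ | $\Delta^0_1$ | $\Delta^1_1$ |
| b | decidable in the limit | $\Delta^1_1$ | $\Delta^1_1$ | $\Delta^1_1$ | $L_\pi$ |
| c | verifiable in the limit | $\Delta^1_1$ | $L_\pi$ | $\Delta^1_1$ | $L_\pi$ |
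| d | refutable in the limit | $\Delta^1_1$ | $\Delta^1_1$ | $L_\sigma$ | $L_\sigma$ |
| e | by a $\Sigma^0_k$ test, $k\geq3$ | $D_k$ | $D_k$ | $D_k$ | $D_k$ |
| f | by a $\Pi^0_k$ test, $k\geq3$ | $D_k$ | $D_k$ | $D_k$ | $D_k$ |

Row (a) is essentially the passive result and is included for comparison. The other rows show the effect of experiments. For example, a passive complete theory with finitely many outcomes has recursive predictions if it is verifiable in the limit (Kelly and Schulte 1995, Lemma 7.B.4). A choice between two acts raises this bound to $\Delta^1_1$. With infinitely many outcomes, the same choice raises the bound from $\Delta^1_1$ to $L_\pi$.

## 6. PROOF OF THEOREM 5.1

We first dispose of the criterion omitted from the table. Then we prove the upper bounds, and finally we show that each is attained.

### 6.A. *An Excluded Criterion*

**LEMMA 6.A.1.** No complete theory is verifiable with certainty.

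*Proof.* Suppose $\{w\}$ is. Some finite record $p$ of $w$ already guarantees acceptance. Change $w$ at one sequence of acts that properly extends the acts of $p$. Each infinite record of the new world either extends $p$ or is a record of $w$. So none is rejected. ■

### 6.B. *Upper Bounds*

Fix a test of $\{w\}$. Let $W$ be the set of finite records from which Nature can force acceptance.

**LEMMA 6.B.1.** Nature cannot afford a single departure from the theory. That is, if $p$ is a finite record of $w$, then $p*(a,o)\in W$ just when $p*(a,o)$ is a record of $w$.

*Proof.* From a record of $w$, Nature forces acceptance by following $w$. Conversely, suppose $p*(a,o)\in W$. Alter $w$ so that it answers $o$ at this point and follows a winning strategy from there. Every infinite record of the resulting world is accepted, so that world is $w$. ■

It follows that:

> (†) If $R\subseteq W$ contains all finite records of $w$, then a finite record is a record of $w$ just when all its initial segments are in $R$.

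**LEMMA 6.B.2.** The upper bounds in row (a) hold, and so do those in row (d) for finite $A$.

*Proof.* In row (a), $v=w$ just when no finite record of $v$ triggers rejection. So $\{w\}$ is $\Pi^0_1$. Hence $w\in\Delta^1_1$, and $w$ is recursive if $O$ is finite (Kelly and Schulte 1995, Lemma 7.B.4).

In row (d), let $A$ be finite. By König's lemma, $v=w$ just when for each $i$ there is a $j$ such that every record of $v$ of length $j$ elicits at least $i$ conjectures other than 0. This condition is arithmetical, so Fact 4.1(a) applies. ■

**LEMMA 6.B.3.** If the accepted records form a $\Sigma^0_k$ or a $\Pi^0_k$ set, where $k\ge2$, then $w\in D_k$.

*Proof.* In the $\Sigma^0_k$ case $W\in G_k$, so the set of finite records of $w$ is in $G_k$ by (†).

In the $\Pi^0_k$ case the complement of $W$ is in $G_k$, by determinacy. By Lemma 6.B.1 and induction on length, $p$ is a record of $w$ just when, for each initial segment $q*(a,o)$ of $p$ and each $o'\ne o$, we have $q*(a,o')\notin W$. This condition is again in $G_k$.

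In both cases the graph of $w$ is in $G_k$. Since $w$ is total, so is the complement of its graph. ■

**LEMMA 6.B.4.** If $\{w\}$ is verifiable in the limit, then $w\in L_\pi$. If in addition $O$ is finite, then $w\in\Delta^1_1$.

*Proof.*[2] An ***alarm*** is a finite record on which the method does not conjecture 1. A ***next alarm*** after $p$ is an alarm properly extending $p$, with no alarm strictly between the two.

A ***plan*** at $p$ is a world, regarded as governing the continuations of $p$. Call it ***$R$-safe*** if every next alarm after $p$ that it can produce lies in $R$, and all its outcomes beyond such an alarm are 0. This condition is $\Pi^0_1$ in $R$, uniformly in $p$.

Suppose $R\subseteq W$ and $\tau$ is an $R$-safe plan at $p$. Nature can follow $\tau$ until the next alarm, if there is one, and then switch to a winning strategy. Hence $p\in W$, and so is each record produced by $\tau$ up to and including the next alarm. If $p$ is a record of $w$, then Lemma 6.B.1 shows that $\tau$ agrees with $w$ that far. Thus:

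> (1) If $R\subseteq W$ and $p$ is a record of $w$, there is at most one $R$-safe plan at $p$. There is one just when $R$ contains every next alarm after $p$ that is a record of $w$.

Define two operators:

$$\Theta(R)=\{p:\text{there is an $R$-safe plan at }p\},$$

$$\Psi(R)=\{p:\text{there is an $R$-safe plan at $p$ in }\Delta^1_1(R)\}.$$

By induction, all stages of either operator are subsets of $W$. By (1) and Fact 4.1(a), $\Theta(R)$ and $\Psi(R)$ contain the same records of $w$ whenever $R\subseteq W$.

The final stage $R_\infty$ of either operator contains every finite record of $w$. For if $p$ is a record of $w$ outside $R_\infty$, then by (1) some next alarm after $p$ is also a record of $w$ outside $R_\infty$. Repeating this step yields an infinite record of $w$ with infinitely many alarms, which is impossible.

If $O$ is finite, the space of plans is compact, so $\Theta$ is arithmetical. It is also monotone. By Fact 4.1(d) and (†), the graph of $w$ is $\Pi^1_1$. Since $w$ is total, $w\in\Delta^1_1$.

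In general, use the stages of $\Psi$, which is a $\Pi^1_1$ operator by Fact 4.1(c). By Fact 4.2(b), the empty record lies in $R_\gamma$ for some $\gamma<\pi$. We show by induction on length that all finite records of $w$ lie in $R_\gamma$. Let $p$ be such a record, with $p\in\Psi(R_\beta)$ and $\beta<\gamma$. Let $p'$ be a record of $w$ that extends $p$ by one step. If $p'$ is an alarm, then $p'\in R_\beta$ by (1). Otherwise the next alarms after $p'$ are among those after $p$, so $p'\in\Psi(R_\beta)$.

By (†), $w$ is recursive in $R_\gamma$, which belongs to $L_\pi$. ■

### 6.C. *Elementary Lower Bounds*

Call $w$ ***demonstrable*** for a criterion if $\{w\}$ has a test with an exposing policy recursive in $w$.

**LEMMA 6.C.1.** If $w$ is demonstrable, then some world Turing equivalent to $w$ is demonstrable for the same criterion after any of the following changes:

(a) enlarging $A$ or $O$;

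(b) replacing $A=\omega$ by $\{0,1\}$, in rows (c), (e) and (f);

(c) replacing $O=\omega$ by $\{0,1\}$, in rows (d), (e) and (f).

*Proof.* (a) Read each new act as 0, and reject any record containing a new outcome.

(b) Spell the old act $a$ as $0^a1$. The new world answers each act 0 with outcome 0, and answers the closing 1 as $w$ would. Accept a record just when every act 0 receives outcome 0 and, in addition, either the acts are eventually all 0 or the decoded record is accepted. The added conditions are $\Pi^0_1$ and $\Sigma^0_2$, so the complexity is preserved. A wrong answer to an act 0 ensures rejection. After any other wrong outcome, the new policy spells out the acts of the old one.

(c) Spell the old outcome $o$ as $0^o1$, ignoring all acts in that block except the first. Accept a record just when it has infinitely many outcomes 1 and the decoded record is accepted. The added condition is $\Pi^0_2$. The block containing the first wrong outcome either never ends, which ensures rejection, or decodes to a wrong outcome. In the latter case the old policy takes over. ■

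**LEMMA 6.C.2.** Binary experiments reach every hyperarithmetical level. That is, if $A=O=\{0,1\}$, each $x\in\Delta^1_1$ is recursive in a world demonstrable for decision in the limit.

*Proof.* Choose a recursive well-ordering $\prec$ whose jump hierarchy $Y$ computes $x$. Thus $Y$ consists of the pairs $\langle b,e\rangle$ such that $b$ is in the field of $\prec$ and $e$ is in the jump of

$$Y_b=\{\langle b',e'\rangle\in Y:b'\prec b\}.$$

Add a greatest level $\infty$, with $Y_\infty=Y$.

Inquiry proceeds in rounds, the first of level $\infty$. In a round of level $b$, the outcomes are read as the successive bits of $Y_b$. Call a place ***live*** if it has the form $\langle b',e\rangle$ with $b'\prec b$. If act 1 immediately follows outcome $i$ at such a place, it opens a round of level $b'$ with label $(e,i)$. The answer to that act is the first bit of the new round. Other acts have no effect. Levels descend, so every infinite record has a last round.

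The method conjectures 0 forever once a 1 appears at a place that is not live. Otherwise it conjectures 1 in the first round. In a round labelled $(e,i)$, with outcomes $z$ so far, it conjectures 1 if

$$i=1\ \Leftrightarrow\ \text{machine $e$ halts on input $e$ within $|z|$ steps using oracle } z,$$

and 0 if not. If all bits in the last round are correct, then that round's verdict stabilizes, to 1 if the label gives the correct bit of $Y$ and to 0 otherwise.

Let $w$ always give the correct bit. Then $Y\le_T w$, and the method stabilizes to 1 on each infinite record of $w$. The policy performs act 1 just after each incorrect bit. After the first error, either a 1 appears at a place that is not live, or the last round has an incorrect label and only correct bits. In both cases the method stabilizes to 0. ■

### 6.D. *The Bound $L_\pi$ is Attained*

We assign a numerical name to each ordinal below $\pi$, and give each name a unique correct certificate. Then we show how a computer can adjudicate in the limit between a correct certificate and an incorrect one.[3]

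Fix nonempty trees $T_n^X\subseteq\omega^{<\omega}$, uniformly recursive in $n$ and $X$, such that each $\Pi^1_1$ class of reals has the form $\{X:T^X_n\text{ is well-founded}\}$. Let $\operatorname{rk}(t)$ be the rank of a node $t$. It is $\infty$, which exceeds all ordinals, if an infinite branch passes through $t$. The rank of a tree is that of its root $\emptyset$.

For any real $h$, put

$$F(h)=\{m:\langle m,m\rangle\in h\},\qquad h[m]=\{\langle i,j\rangle\in h:\langle j,m\rangle\in h,\ j\ne m\}.$$

An ***order*** is a real $h$ coding a reflexive linear ordering of $F(h)$. For an order $h$ and $m\in F(h)$, the real $h[m]$ is the part of $h$ strictly below $m$.

Define the ***names*** $n_\beta$ by recursion. Let $h_\beta$ be the order that lists the $n_\gamma$, for $\gamma<\beta$, according to their subscripts. Among the $n\notin F(h_\beta)$ for which $T_n^{h_\beta}$ is well-founded, take those whose tree has least rank, and let $n_\beta$ be the least of them. The process stops at the first ordinal $\rho$ at which there is no candidate. Clearly $0<\rho<\omega_1$.

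**LEMMA 6.D.1.** Every ordinal below $\pi$ receives a name. That is, $\rho\geq\pi$.

*Proof.* We show that $\rho$ is $\Pi^1_1$-reflecting. Let $\psi$ be a $\Pi^1_1$ sentence with parameters that holds in $L_\rho$. The parameters are values of terms of the ramified language for $L$, and these terms involve finitely many ordinals $\gamma_1<\dots<\gamma_r<\rho$.

Let $K$ be the class of reals $X$ satisfying two conditions:

- $X$ is a well-ordering in which $n_{\gamma_1},\dots,n_{\gamma_r}$ occur in that order.
- $\psi$ holds in $L_\xi$, where $\xi$ is the order type of $X$, when each $\gamma_i$ in the terms is replaced by the position of $n_{\gamma_i}$ in $X$.

The class $K$ is $\Pi^1_1$, since one may quantify universally over codes for the constructible hierarchy along $X$ and over subsets of the coded structure. Let $n$ be an index of $K$.

Since $h_\rho\in K$, the tree $T_n^{h_\rho}$ is well-founded. As the process stops at $\rho$, we must have $n=n_\beta$ for some $\beta<\rho$. Then $T_n^{h_\beta}$ is well-founded, so $h_\beta\in K$. The names have the same positions in $h_\beta$ as in $h_\rho$. Hence $L_\beta$ contains the parameters and satisfies $\psi$. ■

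Now fix a real $x\in L_\pi$, and choose $\theta<\pi$ with $x\in L_\theta$. By Facts 4.1(e) and (b), there is an arithmetical relation $B$ such that $B(h_\theta,Z)$ has exactly one solution $Z$, and that solution computes $x$.

A ***certificate for $n$*** is a triple of reals $(h,S,Z)$ satisfying the following conditions.

- **(C1)** $h$ is an order, $n\notin F(h)$, and $S$ is a set of triples $(m,t,u)$ with $m\notin F(h)$, $t\in T^h_n$ and $u\in T^h_m$.
- **(C2)** Such a triple is in $S$ just when, for each child $t'$ of $t$, there is a child $u'$ of $u$ with $(m,t',u')\in S$.
- **(C3)** For each $m\notin F(h)$, we have $(m,\emptyset,\emptyset)\in S$. If also $m<n$, then $(m,\emptyset,u)\in S$ for some child $u$ of the root of $T^h_m$.
- **(C4)** $B(h,Z)$ holds if $n=n_\theta$, and $Z$ is empty otherwise.

These conditions are arithmetical. We make them $\Pi^0_1$ by supplying least witnesses, as in Kelly and Schulte's Lemma 7.C.6. Write them using only existential quantifiers and connectives. For each existential subformula, adjoin the function whose value is one more than the least witness, or 0 if there is none. These functions are uniquely determined, and their joint correctness is a $\Pi^0_1$ condition.

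We thus obtain uniformly recursive trees $U_n$ whose infinite branches correspond one-to-one to the certificates for $n$, with each branch computing its certificate. Choose the coding so that the order belonging to a branch $y$ is its parity sequence $h^y$, where $h^y(j)=y(j)\bmod 2$. We use the same notation for finite strings.

**LEMMA 6.D.2.** A correct order determines the next name and its certificate. That is, for each $\beta<\rho$ there is exactly one pair $(n,y)$ such that $y$ is an infinite branch of $U_n$ and $h^y=h_\beta$. In that pair, $n=n_\beta$.

*Proof.* Let $(h_\beta,S,Z)$ be a certificate for $n$. By (C3) and (C2) with $m=n_\beta$, an infinite branch of $T_n^{h_\beta}$ would yield one of $T_{n_\beta}^{h_\beta}$. So $T_n^{h_\beta}$ is well-founded. By induction on $\operatorname{rk}(t)$, condition (C2) is then equivalent to

$$(m,t,u)\in S\ \Leftrightarrow\ \operatorname{rk}(t)\le\operatorname{rk}(u).$$

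This determines $S$. Condition (C3) now says that $n$ is the least unused index whose tree has least rank, so $n=n_\beta$. Condition (C4) determines $Z$. Conversely, these choices satisfy all four conditions. ■

Write $y_\beta$ for the branch given by the lemma.

A ***claim*** is a pair $(n,s)$, where $s$ is a finite binary string. It is ***true, of level $\beta$***, if $n=n_\beta$ and $s$ is an initial segment of the characteristic sequence of $h_\beta$. Two claims $(n,s)$ and $(m,s')$ ***conflict*** if either

- $n=m$ and the strings $s,s'$ are incompatible, or
- $n\ne m$ and $s(\langle m,m\rangle)=s'(\langle n,n\rangle)=0$, both values being defined.

In the second case, each claim denies that the other's name was assigned earlier than its own.

A ***brief*** is a pair $(n,p)$, where $p$ is a finite or infinite sequence of numbers. It ***asserts*** $(n,s)$ for each finite initial segment $s$ of $h^p$. It ***cites*** $(m,s)$ if $m\in F(h^p)$ and $s$ is an initial segment of the characteristic sequence of $h^p[m]$. For finite $p$, we require that all bits mentioned in these two conditions be present in $h^p$. So a finite brief asserts and cites a computable finite set of claims, and this set grows with $p$.

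The brief $(n_\beta,y_\beta)$ asserts exactly the true claims of level $\beta$, and it cites exactly the true claims of lower level.

**LEMMA 6.D.3.** A certificate that conflicts with the truth cites a claim that does so too. That is, let $\beta<\rho$ and let $y$ be an infinite branch of $U_m$. Suppose $(n_\beta,y_\beta)$ and $(m,y)$ assert conflicting claims. Then some claim *cited* by $(m,y)$ conflicts with a claim asserted or cited by $(n_\beta,y_\beta)$.

*Proof.* Put $h=h^y$. Let $\gamma\le\beta+1$ be greatest such that the ordering $h_\gamma$ is an initial segment of the ordering $h$. There is a greatest such $\gamma$, since a union of initial segments is an initial segment.

If $\gamma=\beta+1$, then $n_\beta\in F(h)$, and so $m\ne n_\beta$ by (C1). This excludes both kinds of conflict. Hence $\gamma\le\beta$.

Suppose $h=h_\gamma$. Then $m=n_\gamma$ by Lemma 6.D.2. If $\gamma=\beta$, the two briefs have the same name and the same order. If $\gamma<\beta$, then $m\neq n_\beta$ and $m\in F(h_\beta)$. Neither case allows a conflict. Hence $F(h)\setminus F(h_\gamma)$ is nonempty.

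By the choice of $\gamma$, the name $n_\gamma$ is not the $h$-least member of this set. So the set contains some $l\ne n_\gamma$ with $n_\gamma\notin F(h[l])$: take any member if $n_\gamma\notin F(h)$, and a member preceding $n_\gamma$ otherwise. Also $l\notin F(h_\gamma)$.

Let $s$ and $s'$ be sufficiently long initial segments of the characteristic sequences of $h_\gamma$ and $h[l]$. Then $(n_\gamma,s)$ and $(l,s')$ conflict. The first is true of level at most $\beta$, and the second is cited by $(m,y)$. ■

**LEMMA 6.D.4.** If $A=O=\omega$, then $x$ is recursive in a world demonstrable for decision in the limit.

*Proof.* **The rounds.** In each round, Nature has a claim $(n,s)$ and a brief $(n,p)$, where $p$ lists the outcomes of that round. In each round but the first, the experimenter has a conflicting counterclaim $(m,s')$ and a brief $(m,q)$. Nature's first claim is $(n_\theta,\emptyset)$.

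The act $2j$ appends $j$ to $q$, and has no effect in the first round. An odd act codes a pair of claims $(c,d)$. It is a ***motion*** if Nature's present brief asserts or cites $c$, and $d$ conflicts with $c$. A motion opens a new round with claim $c$, counterclaim $d$, and empty $p$ and $q$. Other odd acts are treated as act 0. After the act has been processed, its outcome is appended to $p$.

Nature's brief ***fails*** if $p\notin U_n$ or $h^p$ is incompatible with $s$. Failure of the experimenter's brief is defined in the same way.

**The method.** Penalties are assigned as follows.

- At a motion $(c,d)$, Nature is penalized if her brief cited $c$. Otherwise the experimenter is penalized.
- At the end of any other step, the experimenter is penalized if the first round is still running, or his brief fails, or his brief cites a claim conflicting with one that Nature's brief asserts or cites.

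The method conjectures 0 if a brief of Nature's has ever failed, or if the most recent penalty was Nature's. Otherwise it conjectures 1. This method is computable.

**The world.** Let $w$ give the successive entries of $y_\beta$ in any round in which Nature's claim has name $n_\beta$. On records of $w$, each motion replaces a true claim by a true claim of no greater level. So $w$ is well defined.

Under the acts $0,0,\dots$, the world $w$ produces $y_\theta$. Hence it computes $x$ and $h_\theta$. It also computes $y_\delta$ uniformly in $n_\delta$, for $\delta<\theta$. To obtain $y_\delta$, perform act 0 until a claim $(n_\delta,s)$ with $|s|=1$ is cited. Then make a motion with that claim and the counterclaim having the opposite bit, and perform act 0 forever.

**Records of $w$ are accepted.** On such a record Nature's briefs never fail. Her level never rises, and it drops whenever she is penalized. So she is penalized only finitely often. It suffices to show that the experimenter is penalized infinitely often.

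This is clear if there are infinitely many motions, or none. Otherwise consider the last round. If the experimenter's brief fails there, he is penalized at every later step. If it never fails, it grows to an infinite branch of $U_m$ that asserts his counterclaim. By Lemma 6.D.3, it cites a claim conflicting with one that Nature's brief asserts or cites. This is visible after finitely many steps, and he is penalized from then on. So the method stabilizes to 1.

**The exposing policy.** At the first wrong outcome, Nature's claim is true, of some level $\beta\le\theta$, and $p$ is not an initial segment of $y_\beta$. The policy performs act 0 for as long as $h^p$ agrees with $h_\beta$. If the agreement lasts forever, then Nature's brief fails by Lemma 6.D.2, and the record is rejected. Otherwise the policy makes the motion

$$\big((n_\beta,h^p),\ (n_\beta,s')\big),$$

where $s'$ consists of the first $|p|$ bits of $h_\beta$.

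From then on the counterclaim is kept true. When its level is $\delta$, the policy enters the successive values of $y_\delta$ into $q$. Before each act, it looks for a conflicting pair $(c,d)$ such that Nature's brief asserts or cites $c$, the experimenter's brief asserts or cites $d$, and at least one of the two claims is cited. If there is such a pair, the policy makes that motion instead, choosing a pair with $d$ cited whenever possible. This policy is recursive in $w$.

Call a motion with $d$ cited a ***descent***. The level of the counterclaim never rises and drops at each descent, so there are only finitely many descents. Apart from the policy's opening motion, each motion that is not a descent penalizes Nature. After the opening motion the experimenter's brief never fails, so any penalty he receives between motions is followed at once by a descent. Hence he is penalized only finitely often.

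If a brief of Nature's ever fails, the record is rejected. Suppose none does. Then no round lasts forever, since Lemma 6.D.3, applied with the experimenter holding the correct brief, would supply a pair for a further motion. So there are infinitely many motions, and Nature is penalized infinitely often. The method stabilizes to 0. ■

### 6.E. *The Remaining Bounds are Attained*

**LEMMA 6.E.1.** Let $A=O=\omega$ and $k\geq2$. Each $x\in D_k$ is recursive in a world demonstrable by a test whose accepted records form a $\Pi^0_k$ set. If $k\ge3$, the same holds for $\Sigma^0_k$.

*Proof.*[4] Take a universal family $P_e$ of $\Sigma^0_k$ sets of records. The set

$$V=\{e:\text{Nature can force }P_e\}$$

is many-one complete among the $G_k$ sets of numbers. Write $P_e=\bigcup_iP_{e,i}$, with $P_{e,i}$ uniformly $\Pi^0_{k-1}$. Let $N_e(r)$ be the least $i$ with $r\in P_{e,i}$, or $\infty$ if there is none.

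A ***dispute*** is a pair $c=(e,f)$, and its reverse is $\bar c=(f,e)$. It is ***sound*** if $e\in V$ and $f\notin V$. To play a dispute, read the $i$th act as a pair $\langle a_i,b_i\rangle$ and the $i$th outcome as a triple $\langle o_i,a'_i,z_i\rangle$. This yields two records,

$$r_1=((a_i,o_i))_{i\in\omega},\qquad r_2=((a'_i,b_{i+1}))_{i\in\omega},$$

with the players' roles exchanged in the second. Let $Q_c^<$ be the set of records with $N_e(r_1)<N_f(r_2)$, and define $Q^>_c$ by the opposite strict inequality. These sets are disjoint and uniformly $\Sigma^0_k$. For instance, membership in $Q_c^<$ says that for some $i$ we have $r_1\in P_{e,i}$ and $r_2\notin P_{f,j}$ for all $j\leq i$.

Let $c$ be sound. By determinacy, Nature can force $N_e(r_1)<\infty=N_f(r_2)$, and hence $Q^<_c$. Likewise the experimenter can force $Q^>_{\bar c}$.

Call a world ***good for $c$*** if all its infinite records lie in $Q^<_c$, and the components $z_i$ it produces under the acts $0,0,\dots$ list the values of a policy forcing $Q^>_{\bar c}$. Goodness is a $\Pi^1_1$ relation. The $z_i$ do not affect $r_1$ or $r_2$, so by Fact 4.3(b) each sound dispute has a good world in $D_k$.

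By Fact 4.3(c) and the completeness of $V$, there are a recursive function $g$ and, for each sound $c$, a good world $t_c$, such that

$$t_c(u)=j\ \Leftrightarrow\ g(c,u,j)\in V.$$

Add a special label $\star$, with $t_\star(a_0,\dots,a_i)=x(i)$. Since $x\in D_k$, we may extend $g$ so that the equivalence holds for $c=\star$ as well.

Inquiry again proceeds in rounds, the first labelled $\star$. Read each act as a pair $\langle l,a\rangle$. Suppose the present round has label $c$, its sequence of acts so far is $u\ne\emptyset$, and its latest outcome is $j$. If $l=j'+1$ with $j'\neq j$, the act is a ***challenge with value $j'$***. It opens a round for the dispute

$$\big(g(c,u,j),\ g(c,u,j')\big).$$

In all other cases $l$ is ignored. Either way, $a$ is the next act of the round now in progress.

The $\Pi^0_k$ test accepts just when each round after the first is either ended by a challenge or has its record outside $Q^>_c$, where $c$ is its label.

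For $k\geq3$, the $\Sigma^0_k$ test accepts just when there are no challenges, or there are infinitely many, or the last round has its record in $Q_c^<$. The first two alternatives are $\Pi^0_2$, and hence $\Sigma^0_k$.

Let $w$ follow $t_c$ in each round labelled $c$. On its records every dispute is sound, so both tests accept. Also $x\le_Tw$.

Suppose the first wrong outcome is $j$, where $t_c(u)=j'$. The policy challenges with value $j'$. This opens a dispute $d$ whose reverse is sound. The policy never challenges again, and follows the policy listed by $t_{\bar d}$. This forces $Q^>_d$, so both tests reject.

Finally, $t_{\bar d}$ is uniformly recursive in $w$. On the same preceding acts $w$ answers $j'$, and a challenge with value $j$ then opens a round for $\bar d$. ■

*Proof of Theorem 5.1.* For the upper bounds, row (a) is Lemma 6.B.2 and row (c) is Lemma 6.B.4. Row (d) follows from Lemmas 6.B.2 and 6.B.3 with Fact 4.3(d). Rows (e) and (f) are Lemma 6.B.3. Each entry in row (b) is the smaller of the corresponding entries in rows (c) and (d).

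For the lower bounds in row (a), let $w(a_0,\dots,a_i)=y(i)$, where $\{y\}$ is $\Pi^0_1$ and $y$ computes $x$. If $x$ is recursive, take $y=x$. If $x\in\Delta^1_1$ and $O=\omega$, use Fact 4.1(b) and adjoin least witnesses. Every policy is then exposing.

A world demonstrable for decision in the limit is also demonstrable for verification and for refutation in the limit. So the $\Delta^1_1$ entries in rows (b)–(d) follow from Lemma 6.C.2, and the $L_\pi$ entries follow from Lemma 6.D.4. The $L_\sigma$ and $D_k$ entries follow from Lemma 6.E.1 and Fact 4.3(d). In each case, Lemma 6.C.1 supplies the required sets of acts and outcomes. ■

## 7. WHERE THE EXTRA POWER COMES FROM

Kelly and Schulte's bounds do not distinguish verification in the limit from refutation in the limit when the theory is complete and outcomes are infinite in number. With experiments, the two criteria have different reach.

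**COROLLARY 7.1.** Let $A=O=\omega$.

(a) Some complete theory is decidable in the limit although its predictions compute a complete $\Pi^1_1$ set.

(b) Some complete theory is refutable in the limit although its predictions are not hyperarithmetical in those of any complete theory verifiable in the limit.

*Proof.* By Fact 4.2(a), the reals of $L_\pi$ are closed under the hyperjump. With Theorem 5.1, this gives (a).

For (b), the recursion defining the orders $h_\beta$ can be carried out in any admissible limit of admissibles, so $h_\pi\in L_\sigma$. But $h_\pi\notin L_\pi$, because it is a well-ordering of type $\pi$. Take a theory refutable in the limit whose predictions compute $h_\pi$, and apply Lemma 6.B.4. ■

The proofs show why the asymmetry arises. To single out one world, a test must keep Nature's answers open to dispute forever. A method that refutes in the limit can count an endless series of challenges in Nature's favor, simply by conjecturing 1 at each challenge. A method that verifies in the limit must eventually stop raising alarms even while the challenges continue. Between alarms, Nature's conduct is then the unique solution of a closed condition, and so is hyperarithmetical in that condition. This is what allows the $\Sigma^1_1$ operator $\Theta$ to be replaced by the $\Pi^1_1$ operator $\Psi$.

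Our experimenters need no knowledge beyond the predictions of the theory. They do, however, need uncomputable knowledge, and this cannot be avoided.

**PROPOSITION 7.2.** Fix a test of $\{w\}$ under any criterion of Theorem 5.1. If each world $v\ne w$ has a rejected record whose acts are hyperarithmetical in $v$, then $w\in\Delta^1_1$.

*Proof.* Under the hypothesis, $v\neq w$ just when some act sequence in $\Delta^1_1(v)$ yields a rejected record of $v$. This condition is $\Pi^1_1$ by Fact 4.1(c). So $\{w\}$ is $\Sigma^1_1$, and Fact 4.1(a) applies. ■

## 8. CONCLUSION

Kelly and Schulte showed that a computer can test a theory whose predictions it cannot derive, and that under passive observation the predictions of such a complete theory are at worst hyperarithmetical. That bound persists when a computer also chooses the experiments. It fails when the computer judges the work of an unrestricted experimenter whom it does not trust. Theorem 5.1 gives the exact bounds that replace it. As in the passive case, they depend on whether there are finitely many outcomes, and they now depend on the number of acts as well.

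The theories constructed here are artificial, and nothing is claimed about theories in scientific use. We have also not determined the exact bound for methods required to converge on every record, including all records of false worlds, when acts and outcomes are both infinite in number.

## NOTES

[1] For a learning-theoretic treatment of experimental inquiry, see Kelly (1996).

[2] The operator $\Theta$ in this proof is the one underlying Wolfe's (1955) proof of $\Sigma^0_2$ determinacy and Solovay's theorem. The step specific to unique strategies is its replacement by $\Psi$.

[3] Selecting an index by least rank is the idea behind Gandy selection and stage comparison. Games in which a player is penalized for presenting an ill-founded hierarchy go back to Friedman (1971); see also Welch (2015). The additional requirement here is that Nature have exactly one way to win, and that the verdict stabilize in her favor however often she is challenged.

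[4] Comparison on two boards comes from the periodicity theorems (Moschovakis 2009, Chapter 6). Skrzypczak (2018) uses a closely related device for parity games: each choice is backed by a comparison game, and branches that enter infinitely many comparisons are accepted.
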